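\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Es}{\mathcal{E}^{\star}}
\newcommand{\Ee}{\mathcal{E}^{\mathrm{emp}}}
\newcommand{\PuB}{\mathcal{P}_{\mathrm{uB}}}
\newcommand{\PB}{\mathcal{P}_{\mathrm{B}}}
\newcommand{\WF}{\mathcal{W}_{F}}
\newcommand{\WI}{\mathcal{W}_{1,\infty}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
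\newcommand{\W}{\mathbf{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{Exact Minimax Constants for Estimating the Neural Net Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neural net distance is the integral probability metric that a generative adversarial network (GAN) with a norm-constrained discriminator tries to minimize. Ji and Liang showed that its empirical version is minimax optimal in the order of the sample size and of the weight norms. Their bounds differ by factors that grow with the dimension, the depth and the confidence level. We find the minimax error together with its leading constant. For $n$ and $m$ sub-Gaussian samples in dimension $h\to\infty$, and weights with $\ell_1$-bounded rows, the error is asymptotic to $\frac12\Lambda\sqrt{2(n^{-1}+m^{-1})\log h}$ whenever $\log h=o(\min\{n,m\})$. Here $\Lambda$ is the product of the data scale, the norm bounds and the Lipschitz constants. The empirical distance is \emph{not} asymptotically minimax: it loses a factor of exactly two, which a deterministic shift recovers. For ReLU networks this holds uniformly in depth and width. For these networks, and in all four settings of Ji and Liang, we also obtain the exact constant at high confidence and the finite-sample minimax error up to universal factors.
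\end{abstract}

\section{Introduction}
A generative adversarial network (GAN)~\cite{goodfellow} fits a distribution $\nu$ to a target $\mu$ by making the two hard to tell apart for a class $\F$ of discriminators. In many GAN models the discrepancy being minimized is an integral probability metric (IPM)~\cite{muller},
\begin{equation}\label{eq:ipm}
d_\F(\mu,\nu)=\sup_{f\in\F}\left|\E_{\x\sim\mu}f(\x)-\E_{\y\sim\nu}f(\y)\right|.
\end{equation}
When $\F$ consists of neural networks, this is the \emph{neural net distance} of~\cite{arora}. Only samples are available during training, so one works with the plug-in estimator $d_\F(\hat\mu_n,\hat\nu_m)$, formed from $n$ draws from $\mu$ and $m$ draws from $\nu$.

Ji and Liang~\cite{ji} compared this estimator with the best possible one. They treated two classes of distributions on $\R^h$ (sub-Gaussian and bounded) and two constraints on the weights (Frobenius and $\|\cdot\|_{1,\infty}$). For ReLU networks of depth $d$, their lower and upper bounds are both proportional to $n^{-1/2}+m^{-1/2}$ and to the product of the norm bounds. In the sub-Gaussian case, however, the upper bound at confidence $1-\delta$ carries a further factor $\sqrt{d+h\log(1/\delta)}$ that is absent from the lower bound. This raises two questions. (a) How does the minimax error really depend on these parameters? The answer is not dictated by the size of the empirical process, because a scalar distance can be much easier to estimate than the distributions themselves. (b) Once the order is known, can any estimator do better than the plug-in estimator? We answer both.

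\subsection{Our Contribution}
Write $s=\sqrt{n^{-1}+m^{-1}}$, and let $\Lambda$ be the scale parameter defined in~\eqref{eq:Lambda}.
\begin{itemize}
\item In Section~\ref{sec:lower}, we prove minimax lower bounds that grow with the dimension. For sub-Gaussian data under the $\|\cdot\|_{1,\infty}$ constraint the bound is $(\frac12-o(1))\Lambda s\sqrt{2\log h}$, and it applies to ReLU, leaky ReLU and tanh networks. Under the Frobenius constraint, we show that any nonlinearity forces a factor $\sqrt h$.
\item In Section~\ref{sec:upper}, we prove upper bounds with no loss in the leading constant. A bound on the Rademacher complexity cannot give this, even if it is free of the depth, because symmetrization already costs a factor of two. We work instead with a Poissonized empirical process. We show that monotone activations contract this process, and that any number of ReLU layers adds only a lower-order term to its supremum.
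\item In Section~\ref{sec:opt}, we combine the bounds into our main result, Theorem~\ref{th:main}. In high dimension, the minimax error under the $\|\cdot\|_{1,\infty}$ constraint is asymptotic to $\frac12\Lambda s\sqrt{2\log h}$, and the plug-in error is twice as large. At high confidence we find the constant in all four settings, and there the plug-in estimator attains it. Corollary~\ref{co:relu} gives the order of the minimax error of ReLU networks for all values of the parameters.
\end{itemize}

\subsection{Related Work}
\noindent{\bf Estimation of IPMs.} The closest work is~\cite{ji}, which improved on~\cite{arora} and whose setting we use. Minimax rates are known for the maximum mean discrepancy~\cite{tolstikhin} and, up to logarithmic factors, for IPMs over smoothness classes~\cite{liang}. Niles-Weed and Rigollet~\cite{nwr} proved a lower bound of order $\sqrt{h/n}$ for Wasserstein distances between distributions that differ along one hidden direction. Our Frobenius lower bound uses that idea, together with the moment matching and Hermite expansion of~\cite{dks}. We know of no earlier exact constant for the neural net distance.

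\smallskip
\noindent{\bf Estimation of nonsmooth functionals.} Norms and maxima of a signal in Gaussian noise are classical objects of study~\cite{lepski,lns}, and the threshold $\sqrt{2\log h}$ comes from sparse signal detection~\cite{ingster}. For linear discriminators and Gaussian data, the constant $\frac12$ follows from these classical ideas. Our task is to show that it is unchanged, from above and from below, for deep nonlinear discriminators and arbitrary sub-Gaussian data.

\smallskip
\noindent{\bf Rademacher complexity of neural networks.} Norm-based bounds are usually proved by removing one layer at a time with the contraction principle~\cite{lt}; see~\cite{bm,nts}. We use the same peeling scheme, and the reduction of homogeneous networks to iterated convex hulls from~\cite{nts}. The cost of depth was reduced to a factor $\sqrt d$ in~\cite{grs}, and refined under operator norm constraints in~\cite{sellke}. More general activations are treated in~\cite{nn}, with growth $\sqrt d$ up to logarithms, and in~\cite{shamir}, at the rate $n^{-1/4}$. These works bound uniform deviations up to multiplicative factors, and do not identify the error of the best estimator of~\eqref{eq:ipm}.

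\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\e_j$ for the coordinate vectors, $\|\W\|_F$ for the Frobenius norm and $\|\W\|_{1,\infty}$ for the largest $\ell_1$ norm of a row of $\W$. We set $t_+=\max\{t,0\}$ and $\mu f=\int f\,d\mu$. The variable $\zeta$ is standard Gaussian. The letters $c,C$ stand for positive universal constants that may change from line to line. Throughout, $0<\delta\le1/4$ and
\[
N=\min\{n,m\},\qquad s=\sqrt{n^{-1}+m^{-1}},\qquad u=\log(1/\delta).
\]
Thus $1/N\le s^2\le2/N$ and $u>1$.

\section{Preliminaries and Problem Formulations}
\subsection{Neural Net Distance}
Fix a depth $d\ge2$, arbitrary widths, and positive numbers $M(1),\dots,M(d)$. The class $\F$ consists of the functions
\[
f(\x)=\W_d\,\sigma_{d-1}\big(\W_{d-1}\cdots\sigma_1(\W_1\x)\big),\qquad \x\in\R^h,
\]
where $\W_d$ has one row and the activations act entrywise. The weights range over one of two sets: $\WF$, defined by $\|\W_i\|_F\le M(i)$ for all $i$, or $\WI$, defined by $\|\W_i\|_{1,\infty}\le M(i)$ for all $i$.

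\begin{assumption}\label{as}
Each $\sigma_i$ is non-decreasing, vanishes at $0$, and has smallest Lipschitz constant $L_i\in(0,\infty)$. If the parameter set is $\WF$, the activations are also \emph{homogeneous}: $\sigma_i(\alpha t)=\alpha\sigma_i(t)$ for $\alpha>0$.
\end{assumption}

This covers all activations allowed in the upper bounds of~\cite{ji}, and it is in force unless we say otherwise. Replacing $\sigma_i(t)$ by $-\sigma_i(-t)$ does not change $\F$. Homogeneous activations may therefore be written as $\sigma_i(t)=L_i\max\{t,a_it\}$ with $a_i\in[0,1]$. We then put $a=\prod_i a_i$, so that $a=0$ for ReLU networks.

\subsection{Minimax Estimation Problem}\label{sec:problem}
Given $\Gamma>0$, let $\PB$ be the set of distributions supported on $\{\|\x\|\le\Gamma\}$. Let $\PuB$ be the set of distributions with\footnote{One may also require the members of $\PuB$ to have unbounded support. This changes none of our results; see the end of Appendix~\ref{app:sharp}.}
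\[
\|\E\x\|\le\Gamma,\qquad \E e^{\w^T(\x-\E\x)}\le e^{\Gamma^2\|\w\|^2/2}\quad\text{for all }\w\in\R^h .
\]
We observe independent samples $\x_1,\dots,\x_n\sim\mu$ and $\y_1,\dots,\y_m\sim\nu$, where $\mu,\nu$ belong to $\mathcal P\in\{\PuB,\PB\}$. The error of an estimator $\hat d$ at confidence $1-\delta$ is
\[
\Err(\hat d)=\inf\Big\{r\ge0:\ \sup_{\mu,\nu\in\mathcal P}\PP\big\{|\hat d-d_\F(\mu,\nu)|>r\big\}\le\delta\Big\}.
\]
We compare the minimax error $\Es=\inf_{\hat d}\Err(\hat d)$ with the plug-in error $\Ee=\Err(d_\F(\hat\mu_n,\hat\nu_m))$. Our bounds involve a scale $\Lambda$ and an effective dimension $H$:
\begin{equation}\label{eq:Lambda}
\Lambda=\Gamma\prod_{i=1}^dM(i)\prod_{i=1}^{d-1}L_i,\qquad
H=\begin{cases}h&\text{for $\PuB$ and $\WF$},\\ 2\log(2h)&\text{for $\PuB$ and $\WI$},\\ 1&\text{for $\PB$ and either parameter set}.\end{cases}
\end{equation}
For homogeneous activations we also set $v=1$ for $\PuB$ and $v=(1+a)/2$ for $\PB$. Exact constants are stated along two kinds of sequences of problems.

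\begin{definition}\label{def}
{\bf (I)} In the \emph{high-dimensional regime}, the classes are $\PuB$ and $\WI$, $\delta$ is fixed, $h\to\infty$ and $(\log h)/N\to0$. In addition, either the activations are homogeneous, or $d,\Gamma,M(i),\sigma_i$ are fixed and each $\sigma_i$ has right derivative $L_i$ at $0$ (as tanh does).

{\bf (II)} In the \emph{high-confidence regime}, the activations are homogeneous, $u/H\to\infty$ and $u/N\to0$. Both distribution classes and both parameter sets are allowed.

Anything not declared fixed may vary arbitrarily along the sequence. This includes the widths, the ratio $n/m$ and, for homogeneous activations, the depth.
\end{definition}

\noindent{\bf Normalization.} Put $c_1=\Gamma M(1)$ and $c_{i+1}=c_iL_iM(i+1)$. Divide the data by $\Gamma$ and each $\W_i$ by $M(i)$, and replace $\sigma_i(t)$ by $\sigma_i(c_it)/(c_iL_i)$. This divides every network by $c_d=\Lambda$ and preserves our hypotheses on the activations. In all proofs we therefore take $\Gamma=M(i)=L_i=1$. Let $K$ be the unit ball of $\ell_2$ for $\WF$ and of $\ell_1$ for $\WI$, and define
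\[
\Lin=\{\x\mapsto\w^T\x:\w\in K\},\qquad \psi=\sigma_{d-1}\circ\cdots\circ\sigma_1 .
\]
Using one neuron per layer shows that $\psi\circ l\in\F$ for every $l\in\Lin$. In the homogeneous case $\psi(t)=\max\{t,at\}$.

\section{Main Results}
\subsection{Minimax Lower Bound}\label{sec:lower}
We begin with bounds that hold for all sample sizes. To measure nonlinearity, let $\F_1$ be the class with the same hidden layers and constraints as $\F$ but with input dimension one, and set
\[
\kappa=\sup_{f\in\F_1}\ \inf_{\alpha,\beta\in\R}\E\big|f(\Gamma\zeta/2)-\alpha-\beta\zeta\big|.
\]
This number does not depend on $h$, and it is positive unless every member of $\F_1$ is affine.

\begin{theorem}[{\bf finite-sample lower bounds}]\label{th:lower}
{\bf (I)} For $\PuB$ and $\WF$, and for arbitrary Lipschitz activations (Assumption~\ref{as} is not needed),
\[
\Es\ge\frac\kappa4\min\Big\{1,\sqrt{h/N}\Big\}.
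\]
{\bf (II)} For homogeneous activations,
\[
\Es\ge c\,\Lambda\min\Big\{1,\sqrt{(H+u)/N}\Big\},
\]
except that for the pair $(\PuB,\WF)$ the right side is multiplied by $1-a$.
\end{theorem}

Part (I) includes sigmoid, softplus and tanh. Some nonlinearity is necessary. If $a=1$, the normalized distance is the norm of the difference $\mathbf b$ of the two means. The inner product of two independent empirical estimates of $\mathbf b$ has mean $\|\mathbf b\|^2$ and variance $O(\|\mathbf b\|^2/N+h/N^2)$, which gives the smaller error $O(h^{1/4}/\sqrt N)$ at fixed $\delta$. The proof of Theorem~\ref{th:lower} is in Appendix~\ref{app:lower}.

\begin{theorem}[{\bf sharp lower bounds}]\label{th:sharp}
{\bf (I)} In the high-dimensional regime,
\[
\Es\ge\big(\tfrac12-o(1)\big)\Lambda s\sqrt{2\log h}.
\]
{\bf (II)} In the high-confidence regime, $\Es\ge(1-o(1))\,v\Lambda s\sqrt{2u}$.
\end{theorem}

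The usual construction for part (I) would shift one hidden Gaussian coordinate. This loses a constant factor, since a ReLU transmits the shift only half of the time. We instead shift $k$ hidden coordinates, where $k$ is a large constant. Averaging them preserves the shift and shrinks the noise. A small weight on one constant coordinate then moves the average into a region where all activations have nearly full slope. The detection threshold is unchanged to first order. See Appendix~\ref{app:sharp}.

\subsection{Poissonization-based Upper Bound}\label{sec:upper}
Along with the plug-in estimator, we study its shifted version
\begin{equation}\label{eq:shift}
\tilde d=d_\F(\hat\mu_n,\hat\nu_m)-\tfrac12\Lambda s\sqrt H .
\end{equation}
Set $D=1$ if the activations are all homogeneous or all odd, and $D=d$ otherwise.

\begin{theorem}[{\bf finite-sample upper bounds}]\label{th:upper}
For both distribution classes and both parameter sets, if $H+u\le N$, then
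\begin{align}
\Ee&\le\Lambda s\Big(\sqrt H+C\big(D+\sqrt u\big)\Big),\label{eq:u1}\\
\Err(\tilde d)&\le\Lambda s\Big(\tfrac12\sqrt H+C\big(D+\delta^{-1/2}\big)\Big),\label{eq:u2}\\
\Es&\le\tfrac12\Ee+C\Lambda s\,\delta^{-1/2}.\label{eq:u3}
\end{align}
\end{theorem}

The shift helps because the plug-in estimator has a nonnegative bias and fluctuates only on the scale $\Lambda s$. We outline the proof in Section~\ref{sec:outline}. The next result, proved in Appendix~\ref{app:conf}, gives the coefficient of $\sqrt u$ when that term dominates.

\begin{theorem}[{\bf upper bound at high confidence}]\label{th:conf}
In the high-confidence regime, $\Ee\le(1+o(1))\,v\Lambda s\sqrt{2u}$.
\end{theorem}

\subsection{Optimality of Minimax Estimation and Discussions}\label{sec:opt}
The bounds above meet. We write $A\sim B$ when $A/B\to1$.

\begin{theorem}[{\bf exact minimax constants}]\label{th:main}
{\bf (I)} In the high-dimensional regime,
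\[
\Es\sim\Err(\tilde d)\sim\frac\Lambda2\sqrt{2\Big(\frac1n+\frac1m\Big)\log h}\,,\qquad\text{while}\qquad\Ee\sim2\,\Es .
\]
{\bf (II)} In the high-confidence regime,
\[
\Es\sim\Ee\sim v\Lambda\sqrt{2\Big(\frac1n+\frac1m\Big)\log\frac1\delta}\,.
\]
\end{theorem}
\begin{proof}
In (I), $D$ and $\delta$ are fixed, so Theorem~\ref{th:sharp} and~\eqref{eq:u2} give the first statement. Then~\eqref{eq:u1} bounds $\Ee$ from above and~\eqref{eq:u3} bounds it from below. Part (II) combines Theorems~\ref{th:sharp} and~\ref{th:conf}.
\end{proof}

\begin{corollary}\label{co:relu}
For ReLU networks of any depth $d\ge2$ and any widths, in all four settings, and for all $n,m,h\ge1$ and $\delta\le1/4$,
\[
c\,\Lambda\min\Big\{1,\sqrt{\tfrac{H+u}{N}}\Big\}\le\Es\le C\Lambda\min\Big\{1,\sqrt{\tfrac{H+u}{N}}\Big\}.
\]
\end{corollary}
\begin{proof}
Use Theorem~\ref{th:lower} and, if $H+u\le N$, inequality~\eqref{eq:u1}. Otherwise use the estimator $0$, since $d_\F(\mu,\nu)\le2\sqrt2\,\Lambda$ by~\eqref{eq:moments} below.
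\end{proof}

The table compares these orders with those of~\cite{ji}, in units of $\Lambda s$ and for $H+u\le N$. The lower bound of~\cite{ji} has order $1$ in every row.
\begin{center}
\begin{tabular}{lll}
\toprule
Setting&Upper bound of~\cite{ji}&Minimax order\\
\midrule
$\PuB,\ \WF$&$\sqrt{d+hu}$&$\sqrt{h+u}$\\
$\PuB,\ \WI$&$\sqrt{d+hu}$&$\sqrt{\log h+u}$\\
$\PB,\ \WF$&$\sqrt{d+u}$&$\sqrt u$\\
$\PB,\ \WI$&$\sqrt{d+\log h+u}$&$\sqrt u$\\
\bottomrule
\end{tabular}
\end{center}
We add two remarks.
\begin{itemize}
\item The plug-in estimator also fails to be asymptotically minimax for ReLU networks with $\PuB$ and $\WF$. If $\delta$ is fixed, $h\to\infty$ and $h+u\le N$, then Corollary~\ref{co:relu} and~\eqref{eq:u3} give $\liminf\Ee/\Es\ge2$. We do not determine the exact high-dimensional constant in this setting.
\item Two smaller gaps remain outside the ReLU case. The Frobenius lower bound weakens as $a\to1$. Also, for activations that are neither all homogeneous nor all odd, Theorem~\ref{th:upper} has an additive term of order $d$. This is harmless at fixed depth, but for very deep networks it is worse than the $\sqrt d$ of~\cite{ji}.
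\end{itemize}

\subsection{Proof Outline for Theorem~\ref{th:upper}}\label{sec:outline}
We use the normalization of Section~\ref{sec:problem}. Since $\F=-\F$, the error of the plug-in estimator is at most
\[
Z=\sup_{f\in\F}\Delta(f),\qquad\text{where }\ \Delta(f)=(\hat\mu_n-\mu)f-(\hat\nu_m-\nu)f .
\]
The main task is to show that $\E Z\le s(\sqrt H+CD)$. Full details are in Appendix~\ref{app:upper}.

\smallskip
\noindent{\bf Step 1: Contraction without symmetrization.} Let $\lambda$ be the measure on $\R^h\times\R$ that equals $n\mu$ on $\R^h\times\{1/n\}$ and $m\nu$ on $\R^h\times\{-1/m\}$, and vanishes elsewhere. Let $\Pi$ be a Poisson process with intensity $\lambda$. We denote points by $z=(\x,\xi)$ and put
\[
X(f)=\int\xi f(\x)\,d(\Pi-\lambda).
\]
This process is not symmetric. It nevertheless obeys an analogue of the contraction principle of~\cite{lt} for monotone maps.

\begin{lemma}\label{le:contract}
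Let $(f_j,b_j)$ be a nonempty family in which each $f_j$ is continuous, $|f_j(\x)|\le\|\x\|$, and $b_j\le0$. The following statements hold for $X$, and also for $-X$.

{\bf (I)} If $\sigma$ is non-decreasing and $1$-Lipschitz with $\sigma(0)=0$, then
\[
\E\sup_j\{X(\sigma\circ f_j)+b_j\}\le\E\sup_j\{X(f_j)+b_j\}.
\]

{\bf (II)} $\displaystyle\Var\Big(\sup_j\{X(f_j)+b_j\}\Big)\le2\,\E\sup_j\int\xi^2f_j(\x)^2\,d\Pi$.
\end{lemma}

\noindent{\bf Step 2: Comparison with linear discriminators.} Define $\rho\ge0$ by $\rho^2=2\,\E\sup_{l\in\Lin}\int\xi^2l(\x)^2\,d\Pi$.

\begin{lemma}\label{le:depth}
$\displaystyle\E\sup_{f\in\F}X(f)\le\E\sup_{l\in\Lin}X(l)+5D\rho$.
\end{lemma}

It is essential that the first term has coefficient one. Direct peeling costs $\rho$ per layer, because a neuron can enter the next layer with either sign. For homogeneous activations we avoid this accumulation by building each neuron in many small steps and charging for the weight used. The charge offsets the cost of choosing signs at every step.

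\smallskip
\noindent{\bf Step 3: Return to fixed sample sizes.} The linear term is at most $s(\sqrt H+2)$, and $\rho\le Cs$. Removing the Poissonization costs a factor $1+N^{-1/2}$. Finally, the fluctuations of $Z$ are governed by the empirical second moments of the functions in $\Lin$, so they do not grow with $H$ as long as $H\le N$.

\section{Conclusion}
We found the exact minimax constant for estimating the neural net distance in two regimes, and the minimax order for ReLU networks at all parameter values. The empirical distance is asymptotically minimax when the error is driven by the confidence level. When the error is driven by the dimension, it loses a factor of exactly two under the $\|\cdot\|_{1,\infty}$ constraint and, for ReLU networks, at least two under the Frobenius constraint. The high-dimensional constant for the latter constraint remains open.

\appendix
\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
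All our lower bounds use Le Cam's reduction to testing, in the following form.

\begin{lemma}\label{le:test}
Let $P_0=\mu_0^n\otimes\mu_0^m$ with $\mu_0\in\mathcal P$. Let $P_1$ be a mixture of laws $\mu^n\otimes\nu^m$ with $\mu,\nu\in\mathcal P$ and $d_\F(\mu,\nu)\ge r$. If $\TV(P_0,P_1)<1-2\delta$, then $\Es\ge r/2$. This condition holds if $\chi^2(P_1\|P_0)<1$ or if $\KL(P_1\|P_0)\le u/5$.
\end{lemma}
\begin{proof}
If $\Err(\hat d)<r/2$, the test $\{\hat d>r/2\}$ has both error probabilities at most $\delta$, so $\TV\ge1-2\delta$. For the last claim, use the standard bounds $\TV\le\frac12\sqrt{\chi^2}$ and $\TV\le\sqrt{1-e^{-\KL}}$ (see~\cite[Chapter 2]{tsybakov}), and note that $\delta^{1/5}>4\delta(1-\delta)$ for $\delta\le1/4$.
\end{proof}

We also use the following fact. If $\E e^{tY}\le e^{t^2\tau^2/2}$ for all $t$, then
\begin{equation}\label{eq:square}
\E e^{Y^2/(4\tau^2)}=\E e^{\zeta Y/(\sqrt2\tau)}\le\E e^{\zeta^2/4}=\sqrt2,
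\end{equation}
where $\zeta$ is independent of $Y$. By symmetry, we assume in this appendix that $n=N$.

\subsection{Proof of Part (I)}
Fix $f\in\F_1$, and let $\kappa_f$ be the infimum in the definition of $\kappa$. By duality between $L^1$ and $L^\infty$, there is a function $\varphi$ with
\[
|\varphi|\le1,\qquad\E\varphi(\zeta)=\E\zeta\varphi(\zeta)=0,\qquad\E\varphi(\zeta)f(\zeta/2)=\kappa_f .
\]
Put $\theta=\frac12\min\{1,\sqrt{h/N}\}$. Let $\z$ be standard Gaussian in $\R^h$, and let $\mu_0$ be the law of $\z/2$. For a unit vector $\w$, let $\mu_\w$ be the law of $\z/2$ after reweighting by the density $1+\theta\varphi(\w^T\z)$. The reweighted vector has mean zero. Since $e^t-1-t\ge0$, for every $\mathbf b\in\R^h$ we have
\begin{align*}
\E\big[e^{\mathbf b^T\z}(1+\theta\varphi(\w^T\z))\big]
&=1+\E\big[(e^{\mathbf b^T\z}-1-\mathbf b^T\z)(1+\theta\varphi(\w^T\z))\big]\\
&\le2e^{\|\mathbf b\|^2/2}-1\le e^{\|\mathbf b\|^2}.
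\end{align*}
Hence $\mu_\w\in\PuB$. The function $f(\w^T\x)$ belongs to $\F$, because $\|\W_1\w^T\|_F=\|\W_1\|_F$. Therefore $d_\F(\mu_\w,\mu_0)\ge\theta\kappa_f$.

Let $P_1$ be the average of $\mu_\w^n\otimes\mu_0^m$ over $\w$ uniform on $\{\pm h^{-1/2}\}^h$. The coefficients $\varphi_j$ of $\varphi$ in the orthonormal Hermite basis vanish for $j=0,1$, so
\[
\E\varphi(\w^T\z)\varphi(\w'^T\z)=\sum_{j\ge2}\varphi_j^2(\w^T\w')^j\le(\w^T\w')^2 .
\]
Take $\w,\w'$ independent. Since $N\theta^2\le h/4$, inequality~\eqref{eq:square} with $\tau^2=1/h$ gives
\[
1+\chi^2(P_1\|P_0)\le\E\big(1+\theta^2(\w^T\w')^2\big)^N\le\E e^{h(\w^T\w')^2/4}\le\sqrt2 .
\]
Lemma~\ref{le:test} yields $\Es\ge\theta\kappa_f/2$. It remains to take the supremum over $f$.

\subsection{Proof of Part (II)}
Here $\psi(t)=\max\{t,at\}$, so $\E[\psi(\zeta+\theta)-\psi(\zeta)]\ge\theta/2$ for $\theta\ge0$. In each construction we take $\nu=\mu_0$.

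\smallskip
\noindent{\bf The confidence term.} For $\PuB$, let $\mu_0$ be standard Gaussian, and let $\mu$ be its shift by $\theta\e_1$, where $\theta^2=\min\{1,2u/(5N)\}$. Then $\KL(P_1\|P_0)=N\theta^2/2\le u/5$ and $d_\F(\mu,\nu)\ge\theta/2$. For $\PB$, let $\mu_0$ and $\mu$ be supported on $\{\mathbf0,\e_1\}$, with mass $\frac12$ and $\frac12+\theta$ at $\e_1$, where $\theta^2=\min\{1/4,u/(20N)\}$. Then $\KL(P_1\|P_0)\le4N\theta^2\le u/5$ and $d_\F(\mu,\nu)\ge\theta$. Thus $\Es\ge c\min\{1,\sqrt{u/N}\}$ in all four settings. This completes the proof for $\PB$.

\smallskip
\noindent{\bf The dimension term for $\PuB$.} For $\WI$, shift the standard Gaussian by $\theta\e_j$, where $j$ is uniform and $\theta^2=\min\{1,(\log h)/N\}$. Then $\chi^2(P_1\|P_0)=(e^{N\theta^2}-1)/h<1$, so $\Es\ge\theta/4$. For $\WF$, the identity $\psi(t)=\frac{1+a}2t+\frac{1-a}2|t|$ shows that $\kappa\ge c(1-a)$, and we apply part (I). In both cases, the larger of the dimension and confidence bounds gives the claim.\qed

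\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}
Fix $\epsilon\in(0,1/2)$. In both parts we divide a shift $\theta$ between the two samples:
\begin{equation}\label{eq:split}
\theta_1=\frac{m\theta}{n+m},\quad\theta_2=\frac{n\theta}{n+m},\qquad\text{so that}\quad\theta_1+\theta_2=\theta,\quad n\theta_1^2+m\theta_2^2=\frac{\theta^2}{s^2}.
\end{equation}

\subsection{Proof of Part (I)}
\noindent{\bf A region of nearly full slope.} The function $\psi$ is Lipschitz and $\psi(t)/t\to1$ as $t\downarrow0$. Hence there is $b\in(0,\epsilon/2)$ at which $\psi'(b)$ exists and exceeds $1-\epsilon$. Put $\tau_k=(1-2b)/\sqrt k$ and $\psi_k(t)=\E\psi(t+\tau_k\zeta)$. This function is smooth, and by dominated convergence
\[
\psi_k'(b)=\E\Big[\zeta\,\frac{\psi(b+\tau_k\zeta)-\psi(b)}{\tau_k}\Big]\longrightarrow\psi'(b)\qquad(k\to\infty).
\]
Fix $k$ and a neighborhood of $b$ on which $\psi_k'>1-\epsilon$. In the homogeneous case we make these choices for the function $t_+$. They then work for every $\psi$, because $\psi(t)-t_+$ is non-decreasing. In either case, $b$, $k$ and the neighborhood are fixed along the sequence.

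\smallskip
\noindent{\bf The hypotheses.} Under $\mu_0$, let the first coordinate equal $1/2$ and let the others be independent standard Gaussians. Choose $k$ disjoint blocks of size $r=\lfloor(h-1)/k\rfloor$ in $\{2,\dots,h\}$. Form a set $S$ by drawing one index from each block, uniformly and independently. Put
\[
\gamma=(1-\epsilon)\sqrt{2\log r},\qquad\theta=s\gamma ,
\]
and note that $\theta\to0$. Obtain $\mu_S$ and $\nu_S$ from $\mu_0$ by shifting every coordinate in $S$ by $\theta_1$ and by $-\theta_2$, respectively. Their means have squared norm at most $1/4+k\theta^2$, so eventually they belong to $\PuB$.

The vector $\w=2b\,\e_1+\frac{1-2b}k\sum_{j\in S}\e_j$ has $\ell_1$ norm one. Testing with $\psi(\w^T\x)$, we eventually have
\begin{equation}\label{eq:sep}
d_\F(\mu_S,\nu_S)\ge\psi_k\big(b+(1-2b)\theta_1\big)-\psi_k\big(b-(1-2b)\theta_2\big)\ge(1-\epsilon)^2\theta .
\end{equation}

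\noindent{\bf The total variation distance.} Let $P_1$ be the average of $\mu_S^n\otimes\nu_S^m$. By~\eqref{eq:split}, the ratio $dP_1/dP_0$ is, under $P_0$, a product of $k$ independent copies of $\bar Y=r^{-1}\sum_{j=1}^rY_j$. Here the $Y_j$ are independent copies of $Y=e^{\gamma\zeta-\gamma^2/2}$. Put
\[
A=r^{-\epsilon}\,\E Y^{1+\epsilon}=r^{\epsilon\left((1+\epsilon)(1-\epsilon)^2-1\right)}\longrightarrow0 .
\]
Splitting each $Y_j$ at level $r$ gives
\[
\E|\bar Y-1|\le\big(r^{-1}\E[Y^2;Y\le r]\big)^{1/2}+2\,\E[Y;Y>r]\le\sqrt A+2A .
\]
The $k$ factors are nonnegative with mean one, so telescoping gives $2\TV(P_0,P_1)\le k\,\E|\bar Y-1|\to0$. By Lemma~\ref{le:test} and~\eqref{eq:sep}, eventually $\Es\ge\frac12(1-\epsilon)^3s\sqrt{2\log r}$. Since $\log r\sim\log h$ and $\epsilon$ is arbitrary, part (I) follows.

\subsection{Proof of Part (II)}
We use distributions on two points $(\z_0,\z_1)$, namely $(\mathbf0,2\e_1)$ for $\PuB$ and $(-\e_1,\e_1)$ for $\PB$. In both cases $\psi(\e_1^T\z_1)-\psi(\e_1^T\z_0)=2v$. In the first case, Hoeffding's lemma shows that the distribution lies in $\PuB$ whenever the mass at $\z_1$ is at most $1/2$.

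Put $\theta=(1-\epsilon)s\sqrt{2u}$, so that $\theta\to0$. For $t\in\{0,\frac12,1\}$, let $P_t$ be the law of the data when $\mu$ and $\nu$ give $\z_1$ the masses $\frac12-\theta+t\theta_1$ and $\frac12-\theta-t\theta_2$. The distance is zero for $t=0$ and at least $2v\theta$ for $t=1$.

Consider two Bernoulli laws with parameters $p,p'\to1/2$. Under the first, their log-likelihood ratio has mean $(2+o(1))(p-p')^2$ and variance $O((p-p')^2)$. By~\eqref{eq:split}, under $P_{1/2}$ each of $\log(dP_{1/2}/dP_0)$ and $\log(dP_{1/2}/dP_1)$ therefore has mean $(1+o(1))(1-\epsilon)^2u$ and variance $O(u)$. Since $u\to\infty$, Chebyshev's inequality shows that eventually both are at most $(1-\epsilon)u$ on an event of $P_{1/2}$-probability at least $1/2$. Hence, eventually,
\[
1-\TV(P_0,P_1)=\int\min\{dP_0,dP_1\}\ge\tfrac12e^{-(1-\epsilon)u}>2\delta .
\]
Lemma~\ref{le:test} gives $\Es\ge v\theta$, which proves part (II).

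This is our only construction in $\PuB$ with bounded support. If unbounded support is required, replace each observation $\x$ by $(1-\epsilon)\x+\epsilon\z$, with an independent standard Gaussian $\z$. The distributions remain in $\PuB$, the total variation distance does not increase, and the separation is at least $(2-4\epsilon)\theta$.\qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
\subsection{Preliminary Bounds}
Define $\G_1=\Lin$ and $\G_{i+1}=\conv\{\pm\sigma_i\circ g:g\in\G_i\}$. We claim that $\F\subseteq\G_d$. For $\WI$ this is immediate. For $\WF$, we show by induction that the pre-activations of layer $i$ have the form $r_jg_j$ with $g_j\in\G_i$, $r_j\ge0$ and $\sum_jr_j^2\le1$. This holds in the first layer. By homogeneity, a row $\w$ of the next matrix produces $\sum_jw_jr_j\,\sigma_i\circ g_j=r'g'$, where $g'\in\G_{i+1}$ and $r'=\sum_j|w_j|r_j\le\|\w\|$. Summing squares over the rows completes the induction.

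Let $\Psi$ be a convex, even functional with $\Psi(\sigma_i\circ g)\le\Psi(g)$ for all $i$ and $g$. Another induction gives
\begin{equation}\label{eq:dom}
\sup_{g\in\G_i}\Psi(g)\le\sup_{l\in\Lin}\Psi(l).
\end{equation}
This applies to $|g(\x)|$, to $\Var_\mu g$, and to $\int g^2d\pi$ and $\int(|g|-\tau)_+d\pi$ for any measure $\pi$. In particular, for both distribution classes and every $g\in\G_i$,
\begin{equation}\label{eq:moments}
|g(\x)|\le\|\x\|,\qquad\mu g^2\le2,\qquad\Var_\mu g\le1 .
\end{equation}

For $\PuB$, choose a set $\mathcal N$ of at most $e^{2H}$ vectors of norm at most $2$ with $K\subseteq\conv\mathcal N$. For $\WI$ take the vectors $\pm\e_j$. For $\WF$ take twice a $\frac12$-net of the unit sphere with at most $5^h$ points. By~\eqref{eq:square} with $\tau=2$, and the bound on the mean,
\begin{equation}\label{eq:net}
\E e^{(\w^T\x)^2/32}\le e^{1/4}\sqrt2<2\qquad(\w\in\mathcal N).
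\end{equation}
Thus $Q_k=\sup_{l\in\Lin}\sum_{i=1}^kl(\x_i)^2$ satisfies $\E e^{Q_k/32}\le e^{2H+k}$. Integrating the resulting tail bound gives
\begin{equation}\label{eq:Q}
\|Q_k\|_{L^q}\le C(k+H+q)\qquad(q\ge1).
\end{equation}
For $\PB$ this also holds, since $Q_k\le k$. The same bound applies to the quantity $Q_k'$ formed from the $\y_i$.

\subsection{Proof of Lemma~\ref{le:contract}}
Write $\Pi+z$ for $\Pi$ with the point $z$ added. We use the Mecke equation and the Poincar\'e inequality~\cite[Theorems 4.1 and 18.7]{lp}:
\begin{align*}
\E\int G(z,\Pi)\,\Pi(dz)&=\int\E\,G(z,\Pi+z)\,\lambda(dz),\\
\Var F(\Pi)&\le\int\E\big(F(\Pi+z)-F(\Pi)\big)^2\lambda(dz).
\end{align*}
They hold for nonnegative or integrable $G$ and square-integrable $F$.

The continuous functions on $\R^h$ form a separable metric space under locally uniform convergence. On the functions bounded by $\|\x\|$, the map $X$ is continuous by dominated convergence. Each supremum in the lemma is therefore an increasing limit of finite maxima, dominated in $L^2$. So we may assume that the family is finite. The proof does not use the sign of $\xi$, and hence also covers $-X$.

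{\bf (I)} By approximating $\sigma(t)$ with $(1-\epsilon)\sigma(t)+\epsilon t$, we may assume that $\sigma$ is strictly increasing. Let $J(\Pi)$ be the first index that maximizes $X(\sigma\circ f_j)+b_j$. Write $J=J(\Pi)$ and $J'=J(\Pi+z)$. Adding $z=(\x,\xi)$ changes the $j$th objective by $\xi\sigma(f_j(\x))$. The optimality of $J$ and of $J'$ thus gives
\[
\xi\big[\sigma(f_{J'}(\x))-\sigma(f_J(\x))\big]\ge0,\qquad\text{and hence}\qquad\xi\big[f_{J'}(\x)-f_J(\x)\big]\ge0 .
\]
The function $\omega(t)=t-\sigma(t)$ is non-decreasing. By the Mecke equation,
\[
\E X(\omega\circ f_J)=\int\E\,\xi\big[\omega(f_{J'}(\x))-\omega(f_J(\x))\big]\,\lambda(dz)\ge0 .
\]
Consequently $\E[X(\sigma\circ f_J)+b_J]\le\E[X(f_J)+b_J]\le\E\max_j\{X(f_j)+b_j\}$.

{\bf (II)} Let $F=\max_j\{X(f_j)+b_j\}$, and define $J,J'$ from this maximum. Then
\[
\xi f_J(\x)\le F(\Pi+z)-F(\Pi)\le\xi f_{J'}(\x).
\]
Apply the Poincar\'e inequality, and then the Mecke equation to the term containing $J'$. We obtain
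\[
\Var F\le\E\int\xi^2f_J^2\,d\lambda+\E\int\xi^2f_J^2\,d\Pi .
\]
Both terms are at most $\E\max_j\int\xi^2f_j^2\,d\Pi$, because $\int\xi^2f_j^2\,d\lambda=\E\int\xi^2f_j^2\,d\Pi$ for each fixed $j$.\qed

\subsection{Proof of Lemma~\ref{le:depth}}
For square-integrable $U$ and $V$, the identity $2\max\{U,V\}=U+V+|U-V|$ gives
\begin{equation}\label{eq:max}
\E\max\{U,V\}\le\max\{\E U,\E V\}+\tfrac12\sqrt{\Var(U-V)} .
\end{equation}

\noindent{\bf Case 1: general or odd activations.} The supremum of $X$ over $\G_{i+1}$ is the larger of the two variables $\sup_{g\in\G_i}\pm X(\sigma_i\circ g)$. By Lemma~\ref{le:contract} and~\eqref{eq:dom}, each has mean at most $\E\sup_{\G_i}X$ and variance at most $\rho^2$. By~\eqref{eq:max}, each layer adds at most $\rho$ to the expected supremum. If $\sigma_i$ is odd, the two variables coincide because $\G_i=-\G_i$, and the layer adds nothing.

\smallskip
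\noindent{\bf Case 2: homogeneous activations.} We work with pairs $(g,p)$, consisting of a nonnegative function $g$ and a price $p\ge1$. Consider two operations on such pairs:
\begin{align}
(g,p)&\longmapsto\big(((1-\theta)g+\theta l)_+,\ (1-\theta)p+\theta\big),&&l\in\Lin,\ \ 0\le\theta\le1,\label{eq:op1}\\
(g,p)&\longmapsto\big((g-\theta g')_+,\ p+\theta p'\big),&&(g',p')\text{ a pair},\ \ \theta\ge0.\label{eq:op2}
\end{align}

\emph{A bound for one step size.} Fix $\eta\in(0,1)$. Let $\A_0^\eta=\conv\{(l_+,1):l\in\Lin\}$. Let $\A_{k+1}^\eta$ be the convex hull of all results of~\eqref{eq:op1} and~\eqref{eq:op2} with $\theta=\eta$ and with the pairs taken from $\A_k^\eta$. Operation~\eqref{eq:op1} maps $(l_+,1)$ to itself when the same $l$ is used. Hence $\A_0^\eta\subseteq\A_1^\eta$, and the sets increase with $k$. By induction, every function $g$ that occurs is continuous and satisfies
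\begin{equation}\label{eq:domA}
0\le g(\x)\le\|\x\|,\qquad\int g^2d\pi\le\sup_{l\in\Lin}\int l^2d\pi\quad\text{for every measure }\pi .
\end{equation}
Indeed,~\eqref{eq:op1} takes the positive part of a convex combination, and~\eqref{eq:op2} can only decrease $g$.

Put $y=\E\sup_\Lin X+3\rho\ge0$, and define
\[
S=\sup_{l\in\Lin}X(l)-y,\qquad R_k^\pm=\sup_{(g,p)\in\A_k^\eta}\{\pm X(g)-yp\}.
\]
Then $\E S=-3\rho$. By Lemma~\ref{le:contract}(II) and~\eqref{eq:domA}, all these variables have variance at most $\rho^2$. We claim that
\begin{equation}\label{eq:drift}
\E R_k^\pm\le-\tfrac32\rho\qquad\text{for all }k .
\end{equation}
The objective is linear in $(g,p)$, so convex hulls do not affect the suprema. Also, $S$ is unchanged when $X$ is replaced by $-X$, since $\Lin=-\Lin$. For $k=0$, Lemma~\ref{le:contract}(I) gives $\E R_0^\pm\le\E S$. For the inductive step, we use the same lemma to remove the positive parts in~\eqref{eq:op1} and~\eqref{eq:op2} simultaneously:
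\begin{align*}
\E R_{k+1}^\pm&\le\E\max\big\{(1-\eta)R_k^\pm+\eta S,\ R_k^\pm+\eta R_k^\mp\big\}\\
&=(1-\eta)\,\E R_k^\pm+\eta\,\E\max\{S,\ R_k^++R_k^-\}.
\end{align*}
Both entries of the last maximum have mean at most $-3\rho$, and their difference has standard deviation at most $3\rho$. By~\eqref{eq:max}, the maximum has mean at most $-\frac32\rho$. This proves~\eqref{eq:drift}. Applying~\eqref{eq:max} with $V=0$, we get $\E(R_k^\pm)_+\le\rho/2$ and $\E S_+\le\rho/2$.

\emph{Passing to arbitrary step sizes.} The set $\A^\eta=\bigcup_k\A_k^\eta$ is convex and closed under both operations with $\theta=\eta$. Applying~\eqref{eq:op1} $j$ times with the same $l$ is the same as applying it once with $\theta=1-(1-\eta)^j$. To see this, fix $\x$. If $l(\x)\ge0$, no truncation occurs. If $l(\x)<0$, the untruncated values decrease, and the truncated values stay at zero once they reach it. Similarly, applying~\eqref{eq:op2} $j$ times with the same $(g',p')$ is the same as applying it once with $\theta=j\eta$.

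Let $\eta\to0$ along a fixed sequence, and let $\A$ be the set of pointwise limits of pairs $(g_\eta,p_\eta)\in\A^\eta$. The step sizes just described approximate every admissible $\theta$. Hence $\A$ is nonempty, convex, and closed under~\eqref{eq:op1} and~\eqref{eq:op2} for all admissible $\theta$. Put $R^\pm=\liminf_{\eta\to0}\sup_k(R_k^\pm)_+$. Monotone convergence and Fatou's lemma give $\E R^\pm\le\rho/2$. By~\eqref{eq:domA} and dominated convergence,
\begin{equation}\label{eq:A}
\pm X(g)\le yp+R^\pm\qquad\text{for all }(g,p)\in\A .
\end{equation}

\emph{Recovering the networks.} Let $\mathcal H$ be the set of functions
\[
f=\alpha l+\beta g-\gamma g',\qquad\alpha,\beta,\gamma\ge0,\quad\alpha+\beta p+\gamma p'\le1,
\]
with $l\in\Lin$ and $(g,p),(g',p')\in\A$. This set is convex and symmetric, and it contains $\Lin$. We show that it is closed under $f\mapsto f_+$. Put $r=\alpha+\beta$. If $r=0$, then $f_+=0\in\mathcal H$. Otherwise, apply~\eqref{eq:op1} to $(g,p)$ with $\theta=\alpha/r$, and then~\eqref{eq:op2} with $\theta=\gamma/r$. Since $(t_+-t')_+=(t-t')_+$ for $t'\ge0$, the result is
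\[
\big(f_+/r,\ (\alpha+\beta p+\gamma p')/r\big)\in\A .
\]
Its price is at most $1/r$, so $f_+\in\mathcal H$. As $\sigma_i\circ f=a_if+(1-a_i)f_+$, it follows that $\G_i\subseteq\mathcal H$ for every $i$.

Finally, all prices are at least one, so $\alpha,\beta,\gamma\le1$. By~\eqref{eq:A}, every $f\in\mathcal H$ satisfies $X(f)\le y+S_++R^++R^-$. The right side has mean at most $\E\sup_\Lin X+\frac92\rho$.\qed

\subsection{Completion of the Proof}
\noindent{\bf The expectation.} Extend the samples to infinite i.i.d.\ sequences. Let $n'$ and $m'$ be Poisson variables with means $n$ and $m$, independent of each other and of the samples. We realize $\Pi$ by the points $(\x_i,1/n)$ for $i\le n'$ and $(\y_i,-1/m)$ for $i\le m'$. By~\eqref{eq:Q} and $H\le N$,
\[
\rho^2\le C\Big(\frac{n+H}{n^2}+\frac{m+H}{m^2}\Big)\le Cs^2 .
\]
Define
\[
X^\circ(f)=\frac1n\sum_{i\le n'}\big(f(\x_i)-\mu f\big)-\frac1m\sum_{i\le m'}\big(f(\y_i)-\nu f\big).
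\]
Then $X(f)-X^\circ(f)=(n'/n-1)\mu f-(m'/m-1)\nu f$. By~\eqref{eq:moments}, we have $\E\sup|X-X^\circ|\le2s$, whether the supremum is over $\F$ or over $\Lin$.

For $l(\x)=\w^T\x$ we can write $X^\circ(l)=\w^T\mathbf b$, where $\mathbf b$ is a centered random vector. For $\PB$, we have $\E\|\mathbf b\|^2\le s^2$. For $\PuB$, given $n'$ and $m'$, the vector $\mathbf b$ is sub-Gaussian with variance parameter $n'/n^2+m'/m^2$, whose mean is $s^2$. Hence $\E\|\mathbf b\|\le s\sqrt h$, and the sub-Gaussian maximal inequality gives $\E\|\mathbf b\|_\infty\le s\sqrt{2\log(2h)}$. In every setting, then, $\E\sup_\Lin X^\circ\le s\sqrt H$. Lemma~\ref{le:depth} now yields
\begin{equation}\label{eq:pois}
\E\sup_{\F}X^\circ\le s(\sqrt H+CD).
\end{equation}

By Jensen's inequality, deleting the centered terms with $i>n$ from the first sum in $X^\circ$, and those with $i>m$ from the second, cannot increase the expected supremum. By exchangeability, we may index the remaining terms by independent uniform subsets of $\{1,\dots,n\}$ and $\{1,\dots,m\}$, of sizes $\min\{n,n'\}$ and $\min\{m,m'\}$. Averaging over these subsets and their sizes, and using Jensen's inequality again, we get
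\[
\E\sup_\F X^\circ\ge\E\sup_{f\in\F}\big\{\alpha(\hat\mu_n-\mu)f-\beta(\hat\nu_m-\nu)f\big\},
\]
where $\alpha=1-\E|n'-n|/(2n)$ and $\beta=1-\E|m'-m|/(2m)$. Both are at least $1-1/(2\sqrt N)$. As a function of either coefficient, the right side is convex and is minimized at zero, by independence and Jensen's inequality. It is therefore non-decreasing in each coefficient on $[0,\infty)$, and so is at least $(1-1/(2\sqrt N))\E Z$. Together with~\eqref{eq:pois} and $H\le N$, this gives
\begin{equation}\label{eq:EZ}
\E Z\le(1+N^{-1/2})\,\E\sup_\F X^\circ\le s(\sqrt H+CD).
\end{equation}

\noindent{\bf The fluctuations.} Let $Y$ be a function of independent variables, and let $Y^{(i)}$ be its value after resampling the $i$th variable. Put $V=\sum_i\E'(Y-Y^{(i)})_+^2$, where $\E'$ averages over the resampling. The Efron--Stein inequality and~\cite[Theorem 2]{bblm} give
\begin{equation}\label{eq:ES}
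\Var Y\le\E V,\qquad\|(Y-\E Y)_+\|_{L^q}\le\sqrt{3q\,\|V\|_{L^{q/2}}}\quad(q\ge2).
\end{equation}
Let $Y$ be either $Z$ or $\hat d=d_\F(\hat\mu_n,\hat\nu_m)=\sup_f\{\Delta(f)+(\mu-\nu)f\}$. We bound $Y^{(i)}$ from below by using the network that attains $Y$. Then~\eqref{eq:dom} and~\eqref{eq:moments} give
\[
V\le\frac{2(Q_n+2n)}{n^2}+\frac{2(Q_m'+2m)}{m^2}.
\]
By~\eqref{eq:Q} and $H+u\le N$, it follows that $\|V\|_{L^u}\le Cs^2$. Take $q=2u$ in~\eqref{eq:ES}. Markov's inequality shows that $Z\le\E Z+Cs\sqrt u$ with probability at least $1-\delta$. With~\eqref{eq:EZ}, this proves~\eqref{eq:u1}.

\smallskip
\noindent{\bf The shift.} The bias $B=\E\hat d-d_\F(\mu,\nu)$ satisfies $0\le B\le\E Z$, where the first inequality is Jensen's. Since $\Var\hat d\le Cs^2$, with probability at least $1-\delta$ we have
\begin{equation}\label{eq:bias}
|\hat d-d_\F(\mu,\nu)-B|\le r:=Cs\,\delta^{-1/2}.
\end{equation}
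By~\eqref{eq:EZ}, $|B-\frac12s\sqrt H|\le\frac12s\sqrt H+CDs$. This proves~\eqref{eq:u2}. Because $2\delta<1$, the event~\eqref{eq:bias} intersects the event $|\hat d-d_\F(\mu,\nu)|\le\Ee$. Hence $0\le B\le\Ee+r$ for all $\mu,\nu\in\mathcal P$. The estimator $\hat d-(\Ee+r)/2$ therefore has error at most $\Ee/2+3r/2$, which proves~\eqref{eq:u3}.\qed

\section{Proof of Theorem~\ref{th:conf}}\label{app:conf}
\noindent{\bf The variance.} We first show that $\Var_\mu f\le v^2$ for all $f\in\F$ and $\mu\in\mathcal P$. For $\PuB$ this is~\eqref{eq:moments}. For $\PB$, it suffices to show that every $g\in\G_i$ has oscillation at most $1+a_1\cdots a_{i-1}$ on the unit ball. This holds for $i=1$. Suppose that it holds for $i$, and let $g\in\G_i$ have range $[-\beta,\alpha]$, where $\alpha,\beta\in[0,1]$. Then $\sigma_i\circ g$ has oscillation
\[
\alpha+a_i\beta=(1-a_i)\alpha+a_i(\alpha+\beta)\le1+a_1\cdots a_i .
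\]
Sign changes and convex combinations preserve this bound, which completes the induction.

\smallskip
\noindent{\bf Truncation.} Put $\tau=(N/u)^{1/4}$, so that $\tau\to\infty$. We may assume $\tau\ge1$ and $H\le u$. Let $f^\tau$ be $f$ clipped to $[-\tau,\tau]$, and let $Z^\tau=\sup_{f\in\F}\Delta(f^\tau)$. By~\eqref{eq:dom},
\[
|Z-Z^\tau|\le U:=U(\hat\mu_n)+U(\mu)+U(\hat\nu_m)+U(\nu),\qquad U(\pi)=\sup_{l\in\Lin}\int(|l|-\tau)_+\,d\pi .
\]
For $\PB$ we have $U=0$. For $\PuB$, convexity bounds $U(\pi)$ by the corresponding maximum over $\w\in\mathcal N$. For such $\w$, inequality~\eqref{eq:net} gives
\[
\E e^{(|\w^T\x|-\tau)_+}\le1+\tau^{-4}\,\E\big[(\w^T\x)^4e^{|\w^T\x|}\big]\le1+Cu/N .
\]
Hence $U(\mu)\le Cu/N$ and $\E e^{nU(\hat\mu_n)}\le\exp(2H+Cnu/N)$, and similarly for $\nu$. It follows that $\E U\le Cu/N$, and that $U\le Cu/N$ with probability at least $1-\delta/2$. Now $u/N=o(s\sqrt u)$ and $H=o(u)$, so~\eqref{eq:EZ} gives $\E Z^\tau=o(s\sqrt u)$.

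\smallskip
\noindent{\bf Concentration.} We use the inequality of Klein and Rio~\cite[Theorem 1.1]{kr}. Let $Y$ be a countable supremum of sums of centered functions of independent variables. Suppose that each summand is bounded in absolute value by $b$, and that each sum has variance at most $V_0$. Then, for $r>0$,
\[
\PP\{Y\ge\E Y+r\}\le\exp\Big(-\frac{r^2}{2V_0+4b\,\E Y+3br}\Big).
\]
Clipping does not increase variances, so this applies to $Z^\tau$ with $V_0=v^2s^2$ and $b=2\tau/N$. Fix $\epsilon>0$ and take $r=(1+\epsilon)vs\sqrt{2u}$. Then $b(\E Z^\tau+r)=O(s^2\tau\sqrt{u/N})=O(s^2/\tau)=o(s^2)$. Since $v\ge1/2$, the probability is at most $\exp(-(1-o(1))(1+\epsilon)^2u)$, which is eventually below $\delta/2$. With probability at least $1-\delta$, we conclude that
\[
Z\le\E Z^\tau+r+Cu/N=(1+\epsilon+o(1))\,vs\sqrt{2u}.
\]
As $\epsilon$ is arbitrary, the theorem follows.\qed

\end{document}
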